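# The Price of Confidence in Split Selection: A Dimension-Free Form of the Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gaussian splitting criterion for data streams bounds the delta-method variance of a split measure by a constant $\tau^2$ and then treats the estimation error as normal. We study what such a bound implies for finite samples. The data are independent and identically distributed on a finite set of any size, and the split measure is any functional whose variance is at most $\tau^2$ under every distribution. Suppose that, for every distribution, some estimator reaches accuracy $\beta$ with probability $0.9$ from $m$ elements. We prove that the ordinary plug-in estimator then has error at most $6\beta+O(\tau\sqrt{(m\ln 2m+\ln(1/\delta))/n})$ with probability $1-\delta$. At fixed $\tau/\beta$, and up to a constant factor in accuracy, no estimator can therefore save more than a logarithmic factor of data over the plug-in. We also prove that a median over overlapping subsamples has error $\beta+O(\tau\sqrt{\ln(1/\delta)/n})$ once $n$ is of order $m\sqrt{\ln(1/\delta)}$, whereas the classical median method uses order $m\ln(1/\delta)$ elements. Neither the logarithm nor the square root can be improved in general. The results give finite-sample splitting criteria for every such measure whose accuracy at confidence $0.9$ is known.

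**Index Terms**—Data stream, decision trees, Gaussian approximation, plug-in estimator, subsampling, concentration inequalities

## 1 Introduction

A decision tree grown from a data stream must commit to each split after seeing only part of the data. Every attribute $a^i$, $i=1,\dots,D$, has a score $g_i(P)$, such as the information gain, which depends on the unknown distribution $P$ of the elements reaching the node. The scores are estimated, and the node is split when the leader is far enough ahead. The admissible error probability $\delta$ is very small, because it is shared among attributes, nodes and repeated tests.

Split measures are not averages, so inequalities for sums do not apply to them directly. Rutkowski, Jaworski, Pietruczuk and Duda [24] proposed to linearize the measure, to bound the resulting variance by a constant $\tau^2$, and to use a threshold of order

$$z_{(1-\delta)}\frac{\tau}{\sqrt n},\qquad z_{(1-\delta)}\sim\sqrt{2\ln(1/\delta)}, \tag{1}$$

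where $z_{(1-\delta)}$ is the normal quantile. The recipe is attractive because it makes sense for any split measure. Its justification is asymptotic, however, and it cannot hold for every $n$. With many classes or attribute values, a measure of bounded variance may be impossible to estimate from a small sample.

We show that this is essentially the only obstacle. Let $m$ be a sample size at which *some* method estimates the measure within $\beta$ with probability $0.9$, for every distribution. For measures obeying the variance bound under every distribution, our results are as follows.

i) The plug-in estimator, which is the one used in [24], satisfies a bound of order (1), with the additional error $6\beta+O(\tau\sqrt{m\ln (2m)/n})$ (Theorem 1). No concavity, symmetry or second derivative is required, and the numbers of classes and values do not appear. The logarithm is necessary (Example 3).

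ii) A median over overlapping subsamples satisfies a bound of order (1), with the additional error $\beta$, once $n\ge3m\sqrt{\ln(2/\delta)}$ (Theorem 2). The classical way of raising confidence multiplies $m$ by a factor of order $\ln(1/\delta)$. A version of this result holds for all functionals, without any variance bound (Corollary 1).

iii) No method can improve the factor $\sqrt{\ln(1/\delta)}$ in general (Theorem 3).

We now fix the notation. The data elements $Z_1,Z_2,\dots$ are independent with distribution $P$ on a finite set $\mathcal Z$, and $\hat P_n$ is the empirical distribution of the first $n$. A *functional* is a real function $T$ defined on all distributions on $\mathcal Z$. Its plug-in estimator is $T(\hat P_n)$. Estimators may be randomized. We may assume that they ignore the order of the data, since they can begin by permuting it.

We call $T$ **$(m,\beta)$-estimable** if there is an estimator $h$ such that

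$$\Pr_Q\big(|h(Z_1,\dots,Z_m)-T(Q)|>\beta\big)\le0.1\quad\text{for every distribution }Q. \tag{2}$$

More generally, $n_T(\epsilon,\delta)$ is the least sample size at which some estimator has error at most $\epsilon$ with probability at least $1-\delta$ for every distribution.

Logarithms are natural, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $\|\cdot\|$ is the Euclidean norm. For a measure $\xi$, $|\xi|$ is its total mass (total variation, if it is signed), and $\bar\xi=\xi/|\xi|$. The angle between the unit vectors $\sqrt P$ and $\sqrt Q$ is

$$\alpha(P,Q)=\arccos\sum_z\sqrt{P(z)Q(z)}.$$

Section 2 discusses earlier work. Section 3 contains the theorems, their proofs and examples. Section 4 derives a splitting algorithm, and Section 5 concludes.

## 2 Related works

a) *Criteria based on concentration inequalities.* Domingos and Hulten [11] based their criterion on Hoeffding's inequality [14]. Rutkowski et al. [25] observed that the usual split measures are not sums, and used McDiarmid's inequality instead. Later work gives confidence intervals for particular impurity measures [9] and tests that remain valid under repeated inspection [2].

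b) *The Gaussian approximation.* Jin and Agrawal [17] suggested the delta method. In [24] the variance of the information gain is bounded for two classes whose frequencies stay away from zero, which leads to (1). The errors of the Taylor expansion and of the normal limit are not estimated there.

c) *Estimation on large alphabets.* For entropy and several other functionals, the best estimators save a logarithmic factor of data over the plug-in, and no more [16], [28], [29]. Hao and Orlitsky [13] obtain such savings for a broad class of additive functionals. High-confidence estimators for particular symmetric functionals appear in [1]. To our knowledge, no earlier result limits the saving to a logarithm for all functionals of bounded variance.

d) *Raising the confidence.* The standard method takes the median of estimates from order $\ln(1/\delta)$ disjoint blocks. For overlapping subsamples, Hoeffding's inequality for U-statistics [14] gives the same exponent, of order $n/m$; see [22] for its use with general learners. Minsker [19] obtained sharp constants for estimating a mean by the median over all subsamples. A dependence on $\sqrt{\ln(1/\delta)}$ is known for particular testing problems [10]. We know of no earlier general reduction with the exponent $n^2/m^2$. Its proof uses the accuracy of the estimator on distributions near $P$.

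e) *Ideas used in the proofs.* Matching Poisson mixtures is the method of [28], [29]. Its dual treatment by complex analysis, in Lemma 2, follows Polyanskiy and Wu [21]. Lemma 4 has the infimum-convolution form [7], [18] of Talagrand's Gaussian transportation inequality [26]. Lemma 5 adapts the conditioning argument of [5], [15], [23], which Blanc and Valiant [6] also applied to subsampling. Here its cost is charged to a divergence from $P$, so the size of $\mathcal Z$ disappears. Conditioning on the rare event follows Csiszár [8]. The lower bound in Theorem 3 is the known argument for uniformity testing [10], [20].

## 3 Main result

### 3.1 The variance bound

We say that $T$ has **variance bound $\tau^2$** if

$$|T(P)-T(Q)|\le2\tau\,\alpha(P,Q)\quad\text{for all }P,Q. \tag{3}$$

This property is preserved by finite maxima and minima, and hence by the choice of an optimal partition. The first lemma connects it with the condition used in [24].

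**Lemma 1.** Let $T$ be continuous on the simplex and continuously differentiable in its interior. If $\operatorname{Var}_{Z\sim P}\big(\partial T/\partial P(Z)\big)\le\tau^2$ at every interior $P$, then (3) holds. Moreover, (3) implies

$$|T(P)-T(Q)|\le2\tau\sqrt{\mathrm{KL}(Q\|P)}, \tag{4}$$

and, for nonzero nonnegative measures $\xi,\xi'$,

$$|T(\bar\xi)-T(\bar\xi')|\le\pi\tau\sqrt{2/|\xi|}\;\big\|\sqrt\xi-\sqrt{\xi'}\big\|. \tag{5}$$

*Proof:* For interior $P,Q$, let $s(t)$ be the great-circle arc from $\sqrt P$ to $\sqrt Q$, traversed at unit speed. Since $\sum_zs_zs_z'=0$, for any constant $c$ we have

$$\frac d{dt}T(s^2)=2\sum_z(\partial_zT-c)\,s_zs'_z .$$

Take for $c$ the mean of $\partial_zT$ under $s^2$. The Cauchy–Schwarz inequality bounds the derivative by $2\tau$ in absolute value. This proves (3), and continuity extends it to the boundary.

Jensen's inequality gives $\mathrm{KL}(Q\|P)\ge-2\ln\cos\alpha\ge\alpha^2$, which proves (4).

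Since $\alpha\le\pi/2$, we have $2\alpha\le(\pi/\sqrt2)\|\sqrt P-\sqrt Q\|$. Combining this with $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$ proves (5). □

### 3.2 The plug-in estimator

The argument has two parts. First we show that resampling a distribution, or reweighting it at random, barely changes an estimable functional. The reason is that after adding a little noise, no estimator can detect the change. Then we show that a sample with squared Gaussian weights has exact Gaussian concentration.

For a finite signed measure $\kappa$ on $[0,\infty)$, define $c(\kappa)\in\ell_1$ by

$$c_j(\kappa)=\int e^{-\lambda}\frac{\lambda^{j-1}}{j!}\,\kappa(d\lambda),\qquad j\ge1 .$$

Write $\mathbf 1_x$ for the unit mass at $x$.

**Lemma 2.** Let $\kappa$ be a probability measure on $[0,\infty)$ with mean $\bar\lambda>0$, and let $G\ge e$. There is a finite signed measure $\nu$ on $[0,\infty)$ such that

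$$|\nu|+G\,\|c(\kappa-\mathbf 1_0-\nu)\|_1\le31\,\bar\lambda\ln G. \tag{6}$$

*Proof:* Consider the seminorm $p(v)=\inf_\nu\{|\nu|+G\|v-c(\nu)\|_1\}$ on $\ell_1$. By the Hahn–Banach theorem there is a linear functional $\phi$ with $|\phi|\le p$ that equals $p$ at $v_0=c(\kappa-\mathbf 1_0)$. Since $p\le G\|\cdot\|_1$, it is given by a sequence with $|\phi_j|\le G$. Put

$$f(\lambda)=\phi(c(\mathbf 1_\lambda))=e^{-\lambda}\sum_{j\ge1}\phi_j\frac{\lambda^{j-1}}{j!}.$$

Then $|f|\le1$ on $[0,\infty)$, and $p(v_0)=\int(f(\lambda)-f(0))\,\kappa(d\lambda)$.

The function $f$ is entire and satisfies $|f(z)|\le Ge^{|z|-\operatorname{Re}z}$. Hence $|f(u^2)|\le Ge^{2(\operatorname{Im}u)^2}$. So $|f(u^2)|$ is at most $1$ on the real axis and at most $G^2$ on the strip $|\operatorname{Im}u|\le\sqrt{(\ln G)/2}$. By Hadamard's three-lines theorem, on this strip

$$|f(u^2)|\le\exp\big(|\operatorname{Im}u|\sqrt{8\ln G}\big).$$

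Consequently $|f|\le e$ on the disc $|z|\le1/(8\ln G)$. On that disc the Schwarz lemma gives

$$|f(z)-f(0)|\le8(e+1)|z|\ln G\le30|z|\ln G .$$

For real $z>1/(8\ln G)$ the same bound follows from $|f|\le1$. Therefore $p(v_0)\le30\bar\lambda\ln G$, and (6) follows. □

**Lemma 3.** Let $T$ have variance bound $\tau^2$ and be $(m,\beta)$-estimable. Put

$$M=400m,\qquad w=\frac{62M\ln(100M)}n,\qquad\Gamma=2\beta+128\tau\sqrt w,$$

and assume $w\le1$. Let $Q$ be any distribution, and let $\xi$ be either

(a) the empirical distribution of $n$ draws from $Q$, or

(b) a random measure with independent coordinates $\xi(z)\sim\chi^2_{nQ(z)}/n$, where $\chi^2_0=0$.

Then $\Pr(|T(\bar\xi)-T(Q)|\le\Gamma)\ge2/3$.

*Proof:* By *observing* a measure $\zeta$ we mean drawing independent counts $Y(z)\sim\mathrm{Poisson}(M\zeta(z))$. If $|\zeta|\ge1/2$, Chebyshev's inequality shows that at least $m$ points are observed with probability at least $0.99$. Given that event, $m$ of them chosen at random are independent with distribution $\bar\zeta$. By (2), there is thus a randomized function $h'$ of the counts with

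$$\Pr(|h'-T(\bar\zeta)|>\beta)\le0.11\quad\text{whenever }|\zeta|\ge1/2. \tag{7}$$

*A family of random measures.* For a finite nonnegative measure $\kappa$ on $[0,\infty)$, let $\xi_\kappa$ have independent coordinates with

$$E\,e^{-sM\xi_\kappa(z)}=\exp\Big(-MQ(z)\int\frac{1-e^{-sλ}}{\lambda}\,\kappa(d\lambda)\Big),\qquad s\ge0, \tag{8}$$

where the integrand equals $s$ at $\lambda=0$. That is, $M\xi_\kappa(z)$ is the value at time $MQ(z)$ of a subordinator with drift $\kappa(\{0\})$ and Lévy measure $\kappa(d\lambda)/\lambda$. We have $E|\xi_\kappa|=|\kappa|$, and adding independent random measures of this type adds their $\kappa$'s. Three cases are needed:

- $\kappa=\mathbf 1_0$ gives $\xi_\kappa=Q$.
- $\kappa=\mathbf 1_{M/n}$ puts weight $1/n$ on each of a Poisson$(n)$ number of draws from $Q$.
- The exponential distribution with mean $2M/n$ gives the measure in (b).

Putting $s=1-t$ in (8), we see that the counts obtained by observing $\xi_\kappa$ satisfy

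$$E\,t^{Y(z)}=\exp\Big(-MQ(z)\sum_{j\ge1}(1-t^j)c_j(\kappa)\Big).$$

Thus they are distributed as $\sum_jjN_{z,j}$, with independent $N_{z,j}\sim\mathrm{Poisson}(MQ(z)c_j(\kappa))$. Coupling these variables shows that the observations of $\xi_\kappa$ and $\xi_{\kappa'}$ differ in total variation by at most $M\|c(\kappa-\kappa')\|_1$.

*Adding noise.* Take $\kappa=\mathbf 1_{M/n}$ in case (a), and the exponential distribution above in case (b). Lemma 2 with $G=100M$ gives $\nu=\nu^+-\nu^-$ with $|\nu|\le w$ and $M\|c(\kappa-\mathbf 1_0-\nu)\|_1\le0.01$. With noise independent of $\xi$, put

$$\zeta_0=Q+\xi_{\nu^+},\qquad\zeta_1=\xi+\xi_{\nu^-}.$$

In case (b), the observations of $\zeta_0$ and $\zeta_1$ differ in total variation by at most $0.01$.

In case (a), we must also replace the Poisson number of draws by exactly $n$. Each draw is observed at least once with probability $q=1-e^{-M/n}$. The replacement changes only the law of the number of such draws, from Poisson$(nq)$ to Binomial$(n,q)$. These laws differ in total variation by at most $q$ [4], and $q\le M/n\le0.01$. So in both cases the observations differ by at most $0.02$.

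*Comparison.* By Markov's inequality, each noise term has mass at most $100w$ with probability at least $0.99$. By Chebyshev's inequality, $|\xi|\ge1/2$ with probability at least $1-8/n\ge0.99$. By (5), adding mass at most $100w$ to a measure of mass at least $1/2$ changes $T$ by at most $20\pi\tau\sqrt w\le64\tau\sqrt w$.

When $\zeta_0$ is observed, (7) therefore gives $|h'-T(Q)|\le\Gamma/2$ with probability at least $0.88$. When $\zeta_1$ is observed, the same event has probability at least $0.86$. In that experiment we also have $|h'-T(\bar\xi)|\le\Gamma/2$ with probability at least $0.87$. Both events hold with probability at least $0.73$. □

Next let $R$ be the absolute value of a standard normal variable, independent of $Z\sim P$. On $\Omega=\mathcal Z\times[0,\infty)$ put

$$d\big((x,r),(y,t)\big)^2=\|r\mathbf 1_x-t\mathbf 1_y\|^2=r^2+t^2-2rt\,[x=y].$$

On $\Omega^n$, let $d^2$ be the sum of these quantities over the coordinates. Equip $\Omega^n$ with the law of $n$ independent copies of $(Z,R)$.

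**Lemma 4.** If $F:\Omega^n\to\mathbb R$ is 1-Lipschitz for $d$, then $\Pr(F-EF\ge t)\le e^{-t^2/2}$ for all $t\ge0$.

*Proof:* For bounded $f$, let $f^\square(u)=\inf_v\{f(v)+d(u,v)^2/2\}$. We claim that

$$E\,e^{f^\square}\le e^{Ef}. \tag{9}$$

First let $n=1$, with $f$ bounded and measurable. Put $\psi(y,t)=f(y,t)+t^2/2$. Adding a constant to $f$, we may assume $\inf\psi=0$. Then $f^\square(x,r)=r^2/2-\varphi_x(r)$, where

$$\varphi_x(r)=\sup_{y,t}\{rt\,[x=y]-\psi(y,t)\}.$$

This function is finite, convex and nondecreasing, and $\varphi_x(0)=0$. Hence

$$\psi(x,t)\ge\sup_{r\ge0}\{rt-\varphi_x(r)\}=\int_0^\infty(t-\varphi_x'(r))_+\,dr .$$

Take $t=R$, and bound the integrand below by $(R-\varphi_x'(r))\,[R^2/2>\varphi_x(r)]$. This gives

$$
\begin{aligned}
E\psi(x,R)&\ge\sqrt{\frac2\pi}\int_0^\infty e^{-\varphi_x(r)}dr-\int_0^\infty\varphi_x'(r)\Pr\big(R^2/2>\varphi_x(r)\big)\,dr\\
&\ge E\,e^{f^\square(x,R)}-\frac12 .
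\end{aligned}
$$

Thus $E\,e^{f^\square(x,R)}\le1+Ef(x,R)$. This bound is linear in $f$, so it can be averaged over $x$. We obtain $E\,e^{f^\square}\le1+Ef\le e^{Ef}$.

For $n>1$ and bounded continuous $f$, apply the case $n=1$ to the first coordinate. An average of infima is at most the infimum of the averages. So the expectation of $e^{f^\square}$ over that coordinate is at most $e^{f_1^\square}$, where $f_1$ is $f$ averaged over the first coordinate. Induction proves (9).

If $F$ is bounded and 1-Lipschitz, then $(\lambda F)^\square\ge\lambda F-\lambda^2/2$. Hence $E\,e^{\lambda(F-EF)}\le e^{\lambda^2/2}$. Truncation removes the boundedness assumption, and Markov's inequality with $\lambda=t$ completes the proof. □

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $T$ have variance bound $\tau^2$ and be $(m,\beta)$-estimable. Then for every $P$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

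$$|T(\hat P_n)-T(P)|\le6\beta+C\tau\sqrt{\frac{m\ln(2m)}n}+9\tau\sqrt{\frac{\ln(1/\delta)}n}. \tag{10}$$

*Proof:* We use the notation of Lemma 3. By (3), the error never exceeds $\pi\tau$. If $w>1$, (10) therefore holds for a suitable $C$. Assume $w\le1$.

Attach independent copies $R_i$ of $R$ to the data, and let $\eta=\sum_{i\le n}R_i^2\mathbf 1_{Z_i}$. Given the data, $\eta/n$ is the measure of Lemma 3(b) for $Q=\hat P_n$. Hence, for every realization of the data,

$$\Pr\big(|T(\bar\eta)-T(\hat P_n)|\le\Gamma\ \big|\ Z_1,\dots,Z_n\big)\ge2/3. \tag{11}$$

By (11) and Lemma 3(a), the set

$$A=\{|T(\bar\eta)-T(P)|\le2\Gamma,\ |\eta|\ge n/2\}\subset\Omega^n$$

has probability at least $4/9-0.01>1/e$.

Let $F$ be the $d$-distance to $A$. Lemma 4 applied to $-F$ gives $\Pr(A)\le e^{-(EF)^2/2}$, so $EF\le\sqrt2$. Applied to $F$, it then gives $\Pr(F\ge\sqrt2+t)\le e^{-t^2/2}$.

The number $\sqrt{\eta(z)}$ is the Euclidean norm of the vector $(R_i[Z_i=z])_{i\le n}$. By the triangle inequality, two points of $\Omega^n$ at distance $d$ satisfy $\|\sqrt\eta-\sqrt{\eta'}\|\le d$. We apply (5) with $\xi$ taken from $A$. Outside an event of probability at most $e^{-t^2/2}$, this yields

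$$|T(\bar\eta)-T(P)|\le2\Gamma+2\pi\tau(\sqrt2+t)/\sqrt n .$$

Using (11) again,

$$\Pr\Big(|T(\hat P_n)-T(P)|>3\Gamma+2\pi\tau(\sqrt2+t)/\sqrt n\Big)\le\tfrac32e^{-t^2/2}.$$

Choose $t=\sqrt{2\ln(3/(2\delta))}$. Since $2\pi\sqrt2<9$ and $w=O(m\ln(2m)/n)$, this proves (10). □

The estimator $h$ and the random weights occur only in the proof. In particular, $h$ need not be known or efficient.

### 3.3 Overlapping subsamples

When $\beta$ is much smaller than $\tau$, the middle term of (10) is costly, and it is better to use $h$ itself. Draw $B$ subsets of size $m$ from $\{1,\dots,n\}$, independently and uniformly. Run $h$ on each, with independent internal randomness. Let $\tilde T$ be a median of the $B$ results.

Different subsets overlap. Nevertheless, after conditioning on a rare event, one subset still resembles an independent sample from a distribution near $P$. The next lemma makes this precise.

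**Lemma 5.** Let $(Z_1,\dots,Z_n)$ have an exchangeable law $\mu$ with $\mathrm{KL}(\mu\|P^n)=k<\infty$. Let $m\le\ell<n$ and $N=n-\ell$. Given $Z_1,\dots,Z_j$, let $Q_j$ be the conditional law of $Z_{j+1}$, and $W_j$ that of $(Z_{j+1},\dots,Z_{j+m})$. If $J$ is independent and uniform on $\{0,\dots,N-1\}$, then

$$N\,E\,\mathrm{KL}(Q_J\|P)+\frac{2\ell N}{m^2}\,E\,\mathrm{KL}(W_J\|Q_J^m)\le k. \tag{12}$$

*Proof:* With $H$ denoting entropy, put

$$v_j=E\,\mathrm{KL}(Q_j\|P)=-H(Z_{j+1}\mid Z_1,\dots,Z_j)-E\ln P(Z_1).$$

The $v_j$ are nonnegative, and by the chain rule they sum to $k$. They are nondecreasing, by exchangeability and because conditioning reduces entropy.

Every marginal of $W_j$ equals $Q_j$, so

$$E\,\mathrm{KL}(W_j\|Q_j^m)=\sum_{i=0}^{m-1}(v_{j+i}-v_j).$$

Let $V=v_N+\dots+v_{n-1}$. Telescoping and monotonicity give

$$\sum_{j<N}(v_{j+i}-v_j)\le v_N+\dots+v_{N+i-1}\le\frac i\ell V .$$

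Summing over $i<m$ shows that the second term of (12) is at most $V$. The first term equals $k-V$. □

We also need a standard fact about sampling without replacement.

**Lemma 6.** Let $f$ be a function on the $m$-subsets of $\{1,\dots,n\}$, and let $m\le r\le n$. The average of $f$ over the $m$-subsets of a uniformly random $r$-set has variance at most $(m/r)\operatorname{Var}f$.

*Proof:* For a function on $s$-sets, let $\mathsf A_s$ be the operator that sums it over the $s$-subsets of each $(s+1)$-set. Counting gives

$$\mathsf A_s^\top\mathsf A_s=\mathsf A_{s-1}\mathsf A_{s-1}^\top+(n-2s)I .$$

These operators preserve the property of having sum zero. By induction, the squared norm of $\mathsf A_s$ on functions with sum zero is $s(n-1-s)$. One averaging step therefore multiplies the variance by at most

$$\frac{s(n-1-s)}{(s+1)(n-s)}\le\frac s{s+1}.$$

Multiply these bounds for $s=m,\dots,r-1$. □

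Define

$$\omega_P(b)=\sup\{|T(Q)-T(P)|:\mathrm{KL}(Q\|P)<b\}.$$

**Theorem 2.** Let $T$ be any $(m,\beta)$-estimable functional. Let $0<\delta\le1/2$, $L=\ln(2/\delta)$ and $B\ge50L$. For every $P$, each of the following holds with probability at least $1-\delta$.

(a) If $n\ge3m\sqrt L$, then $|\tilde T-T(P)|\le\beta+\omega_P(16L/n)$.

(b) If $0<\theta\le1$ and $n\ge400m\sqrt L/\theta^2$, then $|\tilde T-T(P)|\le\beta+\omega_P((1+\theta)L/n)$.

If $T$ has variance bound $\tau^2$, these bounds are at most, respectively,

$$\beta+8\tau\sqrt{L/n}\qquad\text{and}\qquad\beta+2\tau\sqrt{(1+\theta)L/n}. \tag{13}$$

*Proof:* Let $b$ be the argument of $\omega_P$ in the statement. Let $f(z_1,\dots,z_m)$ be the probability that $h$, on this input, misses $T(P)$ by more than $\beta+\omega_P(b)$. By (2),

$$E_{Q^m}f\le0.1\quad\text{whenever }\mathrm{KL}(Q\|P)<b. \tag{14}$$

Let $U$ be the average of $f$ over all $m$-subsets of the data. Given the data, the $B$ runs miss independently, each with probability $U$. If $U<0.4$, Hoeffding's inequality shows that at least half of them miss with probability at most $e^{-B/50}\le\delta/2$. It remains to prove that $\Pr(U\ge0.4)\le e^{-L}$.

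We may assume that this probability is positive, and write it as $e^{-k}$. The law $\mu$ of the data conditioned on $U\ge0.4$ is exchangeable, and $\mathrm{KL}(\mu\|P^n)=k$. From now on, expectations over the data refer to $\mu$. In the notation of Lemma 5, put $y=E_{W_J}f$. Then $Ey=EU\ge0.4$.

(a) Take $\ell=\lfloor n/2\rfloor\ge m$ and $\Lambda=L/0.3$. Then

$$2\ell N/m^2\ge4L\ge\Lambda,\qquad Nb\ge8L\ge\Lambda\ln10 .$$

For $y\ge0.1$, let $\Psi(y)$ be the divergence of Bernoulli$(y)$ from Bernoulli$(0.1)$. For $y<0.1$, let $\Psi(y)=0$. This function is convex, nondecreasing and at most $\ln10$. Pointwise,

$$N\,\mathrm{KL}(Q_J\|P)+\Lambda\,\mathrm{KL}(W_J\|Q_J^m)\ge\Lambda\Psi(y).$$

Indeed, if $\mathrm{KL}(Q_J\|P)\ge b$, the first term suffices. Otherwise the second suffices, by (14) and the data processing inequality. Now (12) and Jensen's inequality give

$$k\ge\Lambda\Psi(0.4)>0.31\Lambda>L .$$

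(b) Take $\ell=\lceil\theta n/8\rceil$, so that $m\le\ell\le\theta n/4$. We show that $k\ge(1-\theta/4)Nb$, and for this we may assume $k<Nb$. By (12) and Pinsker's inequality,

$$E\big(y-E_{Q_J^m}f\big)^2\le\frac{m^2b}{4\ell}. \tag{15}$$

Let $U_j$ be the average of $f$ over the $m$-subsets of the last $n-j$ positions. By exchangeability, $y$ is the conditional expectation of $U_J$ given $J$ and the first $J$ elements. Exchangeability also lets us regard the last $n-j$ elements as a uniformly random subset of the data. Lemma 6 therefore gives $E(U-U_J)^2\le m/(4\ell)$. Since $U\ge0.4$ under $\mu$,

$$E(0.4-y)_+^2\le\frac m{4\ell}. \tag{16}$$

If $\mathrm{KL}(Q_J\|P)<b$, then (14) forces $(0.4-y)_++|y-E_{Q_J^m}f|\ge0.3$. By (15), (16) and Markov's inequality, this has probability at most

$$\frac{m+m^2b}{0.18\,\ell}\le\frac\theta4 .$$

The last step uses $m+m^2b\le0.003\,\theta^2n$, which follows from the assumption on $n$. Hence (12) gives $k\ge(1-\theta/4)Nb$. Finally,

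$$k\ge(1-\theta/4)^2(1+\theta)L\ge L .$$

The bounds (13) follow from (4). □

If $T$ is differentiable at an interior point $P$, with delta-method variance $\tau_P^2$, then $\omega_P(b)=(\tau_P+o(1))\sqrt{2b}$ as $b\to0$. For small $\theta$, the confidence term in (b) thus has the leading constant of (1), with the actual variance at $P$. It also corresponds to Bahadur's optimal error exponent for consistent estimators [3].

**Corollary 1.** Let $T$ be $(m,\beta)$-estimable, let $\delta\le0.1$, and put $L=\ln(2/\delta)$.

(a) If $T$ has variance bound $\tau^2$ and $0<\beta\le\tau$, then

$$n_T(7\beta,\delta)=O\Big(m\min\Big\{\sqrt L,\ \frac{\tau^2}{\beta^2}\ln(2m)\Big\}+\frac{\tau^2L}{\beta^2}\Big), \tag{17}$$

with an absolute implied constant.

(b) For arbitrary $T$, let $\gamma=\inf\{-2\ln\cos\alpha(P,Q):|T(P)-T(Q)|>2\beta\}$. Then

$$n_T(\beta,\delta)\ge\frac{\ln(1/(4\delta))}\gamma,\qquad n_T(3\beta,\delta)\le\Big\lceil\max\Big\{3m\sqrt L,\ \frac{16L}\gamma\Big\}\Big\rceil .$$

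*Proof:* Part (a) follows from Theorems 1 and 2(a).

The first inequality in (b) is the classical two-point bound [12]. If $|T(P)-T(Q)|>2\beta$, an estimator with accuracy $\beta$ and confidence $1-\delta$ forces

$$2\delta\ge\sum\min(P^n,Q^n)\ge\tfrac12\cos^{2n}\alpha(P,Q).$$

For the second inequality, $\mathrm{KL}\ge-2\ln\cos\alpha$ gives $\omega_P(b)\le2\beta$ for $b\le\gamma$. Apply Theorem 2(a). □

Thus, up to a factor of three in accuracy, the cost that is linear in $\ln(1/\delta)$ is always that of distinguishing two fixed distributions.

### 3.4 The square root is necessary

**Theorem 3.** Let $A\ge1$, and let $K\ge(108A^2)^2$ be even. Put $m=K^2$ and $\beta^2=12\sqrt K/m$. On a set of $K$ points there is an $(m,\beta)$-estimable functional $T$ with variance bound $2$ such that, for all $\delta<1/4$,

$$n_T(A\beta,\delta)\ge\frac{m\sqrt{\ln(1/(4\delta))}}{108A^2}. \tag{18}$$

*Proof:* Let $P_0$ be uniform. Put $s(Q)=\sqrt K\|Q-P_0\|$, $r=1/\sqrt K$ and $T=\min(r,s)$. Here $s^2/K$ is the amount by which the Gini index falls short of its maximum.

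*Variance bound.* If $s(P),s(Q)\le r$, all probabilities under $P$ and $Q$ are at most $2/K$. Hence

$$|T(P)-T(Q)|\le\sqrt K\|P-Q\|\le2\sqrt2\,\|\sqrt P-\sqrt Q\|\le2\sqrt2\,\alpha(P,Q).$$

If $s(P)\le r<s(Q)$, replace $Q$ by a point of the connecting arc at which $s=r$. If both values exceed $r$, the difference is zero. So (3) holds with $\tau^2=2$.

*Estimability.* Let $\hat Q_1,\hat Q_2$ be the empirical distributions of the two halves of the sample. Put $S=K\langle\hat Q_1-P_0,\hat Q_2-P_0\rangle$ and $h=\min(r,\sqrt{S_+})$. Then $ES=s^2$.

The covariance matrix of each $\hat Q_i$ is at most $(2/m)\operatorname{diag}Q$. Also $\max Q\le(1+s\sqrt K)/K$ and $\|Q\|^2=(1+s^2)/K$. Therefore

$$\operatorname{Var}S\le\frac{4(1+s\sqrt K)s^2}m+\frac{4K(1+s^2)}{m^2}.$$

If $s\le2r$, this is at most $12s^2/m+8K/m^2$. An error above $\beta$ requires $|S-s^2|>\beta\max(\beta,s)$. By Chebyshev's inequality, its probability is at most $1/\sqrt K+1/18<0.1$.

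If $s>2r$, then $h=T$ unless $S<s^2/4$. That event has probability at most $\frac{16}9(3K/m+K^3/m^2)<0.1$.

*Lower bound.* Let $s=3A\beta\le r$. For independent uniform signs $\sigma_i$, let $P_\sigma$ give probabilities $(1\pm\sigma_is)/K$ to the two points of the $i$-th pair. Then $T(P_\sigma)=s$ and $T(P_0)=0$. With $\sigma'$ an independent copy of $\sigma$,

$$1+\chi^2(E_\sigma P_\sigma^n\,\|\,P_0^n)=E\Big(1+\frac{2s^2}K\sum_{i\le K/2}\sigma_i\sigma_i'\Big)^n\le e^{n^2s^4/K}.$$

So the Kullback–Leibler divergence is at most $n^2s^4/K=(108A^2n/m)^2$.

An estimator with accuracy $A\beta$ gives a test between these two laws whose error probabilities sum to at most $2\delta$. By the Bretagnolle–Huber inequality [27], that sum is at least $\frac12e^{-\mathrm{KL}}$. This proves (18). □

For this functional, $\tau^2L/\beta^2=mL/(6\sqrt K)$, which is negligible against $m$ when $K$ is large. The lower bound therefore concerns the factor multiplying $m$, and it persists under any fixed loss of accuracy.

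**EXAMPLE 1**

The information gain of a binary split has variance bound $16/e^2<2.2$, for any numbers of classes and attribute values. Fix a partition, and let $X$ be the branch and $Y$ the class. Up to an additive constant, the derivative of the gain is $\ln P(X|Y)-\ln P(X)$.

Both logarithms are nonpositive, so the square of their difference is at most the sum of their squares. Since $p\ln^2p\le4/e^2$ on $[0,1]$, each square has expectation at most $8/e^2$. Lemma 1 applies, and maximizing over partitions preserves the bound. No lower threshold on the class frequencies is needed.

**EXAMPLE 2**

A variance bound alone does not give fluctuations of order $n^{-1/2}$, even for a concave measure and with any choice of centering. Let $n$ be even. Let $P$ be uniform on so many points that repetitions in the sample have negligible probability, and let $\mathcal A$ contain half of the points. The functional

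$$T(Q)=\min_{|S|\le n/2}\sqrt{Q(\mathcal A\setminus S)}$$

is concave and has variance bound $1/4$. In the absence of repetitions, $T(\hat P_n)=\sqrt{(X-n/2)_+/n}$, where $X\sim\mathrm{Binomial}(n,1/2)$. For large $n$, this is zero with probability about $1/2$, and at least $n^{-1/4}$ with probability above $0.02$.

**EXAMPLE 3**

The quantity $m\ln(2m)$ in (10) cannot be replaced by $o(m\ln m)$. Let $T(Q)=\max_S(Q(S)-P_0(S))$ be the total variation distance to the uniform distribution $P_0$ on $K$ points. It has variance bound $1/4$. By [28], it is $(m,1/20)$-estimable with $m=O(K/\ln K)$. Yet for $P=P_0$ and $n=\lfloor K/2\rfloor$, the plug-in error is always at least $1/2$, which exceeds $6\beta=0.3$.

## 4 The Subsampled Gaussian Split Algorithm

Suppose that each score $g_i$ has variance bound $\tau^2$. Suppose also that, for every $m$, we have estimators of the scores satisfying (2) with a known nonincreasing accuracy $\beta(m)$.

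Theorem 1 then supplies a valid threshold for the plug-in scores used in [24]. It is twice the right side of (10), minimized over $m$, with $\beta=\beta(m)$ and with $\delta$ replaced by $\delta/(Dn(n+1))$.

Theorem 2 gives the procedure in Table 1. It reads each element once and stores only the counts of each subsample.

**Table 1: Splitting one node**

```
Inputs: the stream reaching the node, D ≥ 2 attributes, δ ≤ 1/2, τ, β(·)

For r = 1, 2, ...
    L = ln(2D r(r+1)/δ),  m = 2^r,  n = ⌈3m√L⌉,  B = ⌈50L⌉
    Create B empty tables of counts
    For t = 1, ..., n
        Read the next element
        For each table, independently
            Let j be the number of elements already in it
            Add the element with probability (m − j)/(n − t + 1)
    For each attribute i
        Let G[i] be a median of its B estimates
    Let x and y have the largest and second largest values of G
    ε = β(m) + 8τ√(L/n)
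    If G[x] − G[y] > 2ε, split on attribute x and stop
```

**Theorem 4.** Under the assumptions of this section, let the elements reaching the node be independent and identically distributed. With probability at least $1-\delta$, both of the following hold.

(a) If the procedure splits, it chooses the attribute with the highest true score.

(b) Suppose that this score exceeds all others by $\Delta>0$, and that $\beta(m_*)\le\Delta/9$. Then the procedure splits after

$$O\Big(m_*\sqrt{L_*}+\frac{\tau^2L_*}{\Delta^2}\Big)$$

elements, where $L_*=\ln(D/\delta)+\ln\ln(2+m_*+\tau^2/\Delta^2)$.

*Proof:* Let the subscript $r$ denote the values in round $r$. Each table receives a uniformly random $m_r$-subset of the $n_r$ elements, independently of the other tables. Apply Theorem 2(a) with error probability $\delta/(Dr(r+1))$ to every attribute and round. With probability at least $1-\delta$, every median is within $\epsilon_r$ of the true score. This proves (a).

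On the same event, the procedure stops as soon as $4\epsilon_r<\Delta$. This holds when

$$m_r\ge m_*\qquad\text{and}\qquad n_r\ge(72\tau/\Delta)^2L_r .$$

The first such round has $r=O\big(\ln(m_*+\tau^2/\Delta^2+\ln(D/\delta))\big)$, so $L_r=O(L_*)$. If $r=1$, the bound is immediate. Otherwise one of the two conditions fails in round $r-1$, and so $n_{r-1}=O(m_*\sqrt{L_*}+\tau^2L_*/\Delta^2)$. The round lengths grow geometrically with bounded ratios, so $n_1+\dots+n_r=O(n_{r-1})$. □

For a whole tree, give the $q$-th created node the error probability $\delta/(q(q+1))$, and use only elements that arrive after its creation. Then all splits are correct simultaneously with probability at least $1-\delta$.

## 5 Conclusions

The principle of [24] has a general finite-sample form. A uniform bound on the delta-method variance controls the part of the sample size that is linear in $\ln(1/\delta)$. All other difficulty of a split measure is captured by its sample size $m$ at confidence $0.9$. With overlapping subsamples, that cost is multiplied only by $\sqrt{\ln(1/\delta)}$. With the plug-in estimator at fixed $\tau/\beta$, it is multiplied only by a factor of order $\ln m$. Both factors are best possible in general, up to constants.

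The theorems concern independent, identically distributed data on finite sets, and they require (2) for every distribution. They do not establish the exact normal quantile in (1), and the constant $C$ in Theorem 1 is large. For a particular measure with few classes, a direct bound may give a smaller threshold. No experiments were carried out.
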